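# ReinMax, One Pair at a Time: A Short Proof of Second-order Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

ReinMax estimates the gradient through a categorical variable from one sample and one backward pass. Its main guarantee, due to Liu et al. (2023), is that its expectation equals a second-order approximation of the gradient. Existing proofs compute the two sides coordinate by coordinate and then reconcile them. We show that the two sides agree term by term when they are written as sums over unordered pairs of categories. The proof consists of two one-line identities and a chain of four equalities. It covers every differentiable objective, all logits, and any number of categories.

## 1 Introduction

Sampling a discrete variable is not differentiable, so models with such variables are often trained with a surrogate gradient. A common choice is the Straight-Through (ST) estimator (Bengio et al., 2013). Liu et al. (2023) identified its expectation with a first-order approximation of the gradient. They then introduced ReinMax and proved, as their Theorem 3.2, that its expectation is a second-order approximation.

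The two sides of that theorem look quite different. One combines two softmax Jacobians with coefficients $2$ and $-\frac12$, and the other is a double sum of trapezoidal rules. The known proofs are elementary, but they rework both sides before a match appears. This leads us to ask *whether the two sides can be matched directly, one term at a time.*

They can, if the terms are indexed by pairs of categories. The softmax Jacobian is a sum with one term for each pair $\{i,j\}$. In ReinMax, that term survives only when the sample is $i$ or $j$, and these two outcomes supply the two endpoints of the trapezoidal rule.

This note offers the following:

- A proof of the ReinMax theorem in its original generality, with no expansion of matrix products and no cancellation between different pairs. The whole argument is in Appendix B.
- Two consequences of the same formula: the baseline-free description of ReinMax given by Liu et al., and a sharp bound on each coordinate of the bias.

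## 2 Related Work and Preliminary

**Categorical Variables and the Exact Gradient.** Let $I_1,\dots,I_n$ be the standard basis of $\mathbb R^n$, written as columns, and put $e_{ij}=I_i-I_j$. For $\theta\in\mathbb R^n$, let $\pi_i=\exp(\theta_i)/\sum_j\exp(\theta_j)$. The random vector $D$ equals $I_i$ with probability $\pi_i$, and $D_i$ denotes its $i$-th coordinate.

Let $f:\mathbb R^n\to\mathbb R$ be differentiable. Gradients are row vectors, and we write $g(x)=\partial f(x)/\partial x$ and $g_i=g(I_i)$. Since $\sum_j\pi_j=1$ and $\sum_i d\pi_i/d\theta=0$, the gradient of $E[f(D)]$ is

$$
\nabla=\sum_i f(I_i)\frac{d\pi_i}{d\theta}=\sum_{i,j}\pi_j\big(f(I_i)-f(I_j)\big)\frac{d\pi_i}{d\theta}. \tag{1}
$$

**The Two Estimators.** For a probability vector $p$, put $C(p)=\operatorname{diag}(p)-pp^T$. The quotient rule gives the usual softmax Jacobian, $d\pi/d\theta=C(\pi)$. The estimators of Liu et al. (2023) are

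$$
\widehat\nabla_{\rm ST}=g(D)\,C(\pi),\qquad
\widehat\nabla_{\rm ReinMax}=g(D)\Big(2\,C\big(\tfrac{\pi+D}{2}\big)-\tfrac12\,C(\pi)\Big). \tag{2}
$$

As in their theorems, the temperature is $1$.

**Existing Proofs.** We know of three derivations of the ReinMax theorem.

- Liu et al. (2023, Appendix B) fix a coordinate, substitute the softmax derivative, and discard a double sum that vanishes by antisymmetry. They split the rest into two parts and rewrite each as an expectation. A separate expansion of the estimator reaches the same expression.
- Wang and Bui (2026, Appendix A) extend this coordinate computation to unequal endpoint weights. They also advocate viewing the approximation as numerical integration.
- Gourevitch et al. (2026) give the treatment closest to ours. They obtain the compact form $\frac12 g(D)\big(C(\pi)+(D-\pi)(D-\pi)^T\big)$. Their derivation also fixes a coordinate and converts separate terms into expectations. A further pointwise identity connects the compact form to Equation 2.

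**Exactness on Quadratics.** Hooper and Shekhovtsov (2026) study an axiomatic family of ST estimators and minimize variance under bias constraints. He and Wu (2026, Appendix C.3) characterize the estimators that are unbiased for quadratic $f$ and verify that ReinMax is one of them. That property is shared by other estimators and concerns only quadratic objectives. The theorem proved here identifies the expectation for every differentiable $f$.

## 3 Gradient Approximation: a Pairwise Perspective

Both approximations below replace the difference $f(I_i)-f(I_j)$ in Equation 1 by a quadrature rule along the segment from $I_j$ to $I_i$. The definitions and theorems are those of Liu et al. (2023), with their numbering.

### 3.1 Straight-Through and First-order Accuracy

Using the slope at the starting point gives the forward Euler rule.

**Definition 3.1.** $\displaystyle \widehat\nabla_{\text{1st-order}}=\sum_{i,j}\pi_j\,g_j\,e_{ij}\frac{d\pi_i}{d\theta}.$

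**Theorem 3.1.** $E[\widehat\nabla_{\rm ST}]=\widehat\nabla_{\text{1st-order}}.$

The original argument is already very short, and Appendix A recalls it for completeness. The main theorem does not depend on it.

### 3.2 ReinMax and Second-order Accuracy

Averaging the slopes at both ends gives the trapezoidal rule, which here coincides with Heun's method.

**Definition 3.2.** $\displaystyle \widehat\nabla_{\text{2nd-order}}=\sum_{i,j}\frac{\pi_j}{2}\,(g_i+g_j)\,e_{ij}\frac{d\pi_i}{d\theta}.$

We state the main theorem together with the pair sum through which our proof passes.

**Theorem 3.2.**

$$
E[\widehat\nabla_{\rm ReinMax}]=\frac12\sum_{i<j}\pi_i\pi_j\,(g_i+g_j)\,e_{ij}e_{ij}^T=\widehat\nabla_{\text{2nd-order}}.
$$

Appendix B contains the proof.

**Why the Two Sides Agree.** The matrix $C(p)$ gives the pair $\{i,j\}$ the weight $p_ip_j$. ReinMax therefore gives it the weight

$$
2\cdot\frac{\pi_i+D_i}{2}\cdot\frac{\pi_j+D_j}{2}-\frac12\,\pi_i\pi_j .
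$$

The coefficients $2$ and $-\frac12$ make this weight vanish unless the sample is $i$ or $j$. Sample $i$ has probability $\pi_i$ and weight $\pi_j/2$, while sample $j$ has probability $\pi_j$ and weight $\pi_i/2$. The two endpoints thus count equally in expectation, as the trapezoidal rule requires.

**Comparison with Existing Proofs.** Each equality in our chain holds for each pair separately, so general $n$ takes no more work than $n=2$. This removes the choice of a coordinate, the vanishing double sum, the split into two differently treated expectations, and the expansion of $(\pi+D)(\pi+D)^T$.

The tools are classical. The pair expansion of $C(p)$ is Lagrange's identity: a covariance is half the expected outer square of the difference of two independent copies. Grouping the terms $(i,j)$ and $(j,i)$ is the symmetrization familiar from exchangeable pairs (Stein, 1986). Our contribution is to apply the pair expansion at the random point $(\pi+D)/2$ and to match the result to Definition 3.2 through the log-odds.

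## 4 ReinMax and the Exact Gradient

### 4.1 The Baseline-free Form

Liu et al. (2023, Section 4.2) describe the expectation of ReinMax in a second way, without baseline subtraction, and verify it by an additional computation. That description is a single coordinate of the pair sum.

**Remark 4.1.** For every $k$,

$$
E[\widehat\nabla_{\rm ReinMax}]_k=\pi_k\sum_{j}\pi_j\,\frac{g_k+g_j}{2}\,e_{kj}.
$$

See Appendix C for the derivation.

### 4.2 The Size of the Bias

The classical remainder of the trapezoidal rule now makes second-order accuracy quantitative. Let $h_{ij}(t)=f(I_j+t\,e_{ij})$ for $t\in[0,1]$.

**Remark 4.2.** If every $h_{ij}$ is $C^3$ with $|h_{ij}'''|\le M$, then for every $k$,

$$
\big|E[\widehat\nabla_{\rm ReinMax}]_k-\nabla_k\big|\le\frac{M}{12}\,\pi_k(1-\pi_k).
$$

Equality holds for $f(x)=Mx_k^3/6$.

Appendix D gives the proof. Taking $M=0$ recovers the known unbiasedness of ReinMax for quadratic objectives. He and Wu (2026) give a related bias bound, of a different form, for scalar variables.

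## 5 Conclusion

The expectation of ReinMax and the second-order approximation are the same sum over pairs of categories. Writing them this way proves the theorem of Liu et al. in four equalities, explains the coefficients of the estimator, and expresses its bias as a weighted sum of trapezoidal errors.

## A Theorem 3.1

**Theorem 3.1.** $E[\widehat\nabla_{\rm ST}]=\widehat\nabla_{\text{1st-order}}.$

*Proof (Liu et al., 2023).* Because $\sum_i d\pi_i/d\theta=0$, we have $\sum_i e_{ij}\,d\pi_i/d\theta=d\pi/d\theta=C(\pi)$ for each $j$. Hence $\widehat\nabla_{\text{1st-order}}=\sum_j\pi_jg_jC(\pi)=E[\widehat\nabla_{\rm ST}]$. ∎

## B Theorem 3.2

**Theorem 3.2.** $E[\widehat\nabla_{\rm ReinMax}]=\frac12\sum_{i<j}\pi_i\pi_j(g_i+g_j)\,e_{ij}e_{ij}^T=\widehat\nabla_{\text{2nd-order}}.$

*Proof.* For every probability vector $p$,

$$
C(p)=\sum_{i<j}p_ip_j\,e_{ij}e_{ij}^T, \tag{3}
$$

since both matrices have off-diagonal entries $-p_ip_j$ and zero row sums. Also, differentiating $\log\pi_i-\log\pi_j=\theta_i-\theta_j$ and multiplying by $\pi_i\pi_j$ gives

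$$
\pi_j\frac{d\pi_i}{d\theta}-\pi_i\frac{d\pi_j}{d\theta}=\pi_i\pi_j\,e_{ij}^T. \tag{4}
$$

Therefore

$$
\begin{aligned}
E[\widehat\nabla_{\rm ReinMax}]
&=\frac12\sum_{i<j}E\Big[\big\{(\pi_i+D_i)(\pi_j+D_j)-\pi_i\pi_j\big\}\,g(D)\Big]\,e_{ij}e_{ij}^T\\
&=\frac12\sum_{i<j}\pi_i\pi_j\,(g_i+g_j)\,e_{ij}e_{ij}^T\\
&=\frac12\sum_{i<j}(g_i+g_j)\,e_{ij}\Big(\pi_j\frac{d\pi_i}{d\theta}-\pi_i\frac{d\pi_j}{d\theta}\Big)\\
&=\widehat\nabla_{\text{2nd-order}}.
\end{aligned}
$$

The first equality substitutes Equation 3 into Equation 2. The second holds because the factor in braces is $\pi_j$ if $D=I_i$, is $\pi_i$ if $D=I_j$, and is $0$ otherwise. The third is Equation 4. The fourth groups the terms $(i,j)$ and $(j,i)$ of Definition 3.2, using $e_{ji}=-e_{ij}$ and $e_{ii}=0$. ∎

## C Remark 4.1

**Remark 4.1.** $E[\widehat\nabla_{\rm ReinMax}]_k=\pi_k\sum_j\pi_j\frac{g_k+g_j}{2}e_{kj}.$

*Proof.* Take coordinate $k$ of the pair sum in Theorem 3.2. Column $k$ of $e_{ij}e_{ij}^T$ is zero unless $k\in\{i,j\}$, and for the pair $\{k,j\}$ it is $e_{kj}$. ∎

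## D Remark 4.2

**Remark 4.2.** If every $h_{ij}$ is $C^3$ with $|h_{ij}'''|\le M$, then $|E[\widehat\nabla_{\rm ReinMax}]_k-\nabla_k|\le M\pi_k(1-\pi_k)/12$, with equality for $f(x)=Mx_k^3/6$.

*Proof.* Equation 1 and $d\pi/d\theta=C(\pi)$ give $\nabla_k=\pi_k\sum_j\pi_j\big(f(I_k)-f(I_j)\big)$. Subtracting this from Remark 4.1, we get

$$
\begin{aligned}
E[\widehat\nabla_{\rm ReinMax}]_k-\nabla_k
&=\pi_k\sum_{j\ne k}\pi_j\Big(\frac{h_{kj}'(0)+h_{kj}'(1)}{2}-h_{kj}(1)+h_{kj}(0)\Big)\\
&=\pi_k\sum_{j\ne k}\pi_j\int_0^1\frac{t(1-t)}{2}\,h_{kj}'''(t)\,dt,
\end{aligned}
$$

where the last step is two integrations by parts. The kernel $t(1-t)/2$ is nonnegative and has integral $1/12$, which gives the bound.

For $f(x)=Mx_k^3/6$, we have $h_{kj}'''=M$ and $h_{jk}'''=-M$ for all $j\ne k$, and every other $h_{ij}$ is constant. The hypothesis therefore holds and the bound is attained. ∎
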